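# An Approximation Scheme for Cross-Entropy Clustering of Log-Concave Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian cross-entropy clustering (CEC) and EM fit $k$ Gaussians with arbitrary covariances by local search. We show that both objectives can be minimized globally, up to $\varepsilon$ nats per point, in time polynomial in the dimension. The data may come from any mixture of at most $k$ log-concave densities with weights at least $\delta$. No separation, no bound on condition numbers and no closeness to a Gaussian mixture is assumed. The numbers $k,\delta,\varepsilon$ are fixed, and the degree of the polynomial depends on them. The algorithm is randomized and works in the real-number model.

*Keywords:* clustering, cross-entropy, maximum likelihood, log-concave measures

## 1. Introduction

### 1.1. Motivation

Tabor and Spurek [1] judge a partition $U_1,\dots,U_k$ of $\mathbb R^N$ by the cost of coding each group with its own Gaussian. For data with distribution $\mu$ this cost is

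$$h_\mu((U_i))=\sum_{i=1}^k\mu(U_i)\Big[-\ln\mu(U_i)+\tfrac12\ln\det(2\pi e\,\Sigma^\mu_{U_i})\Big],\tag{1.1}$$

where $\Sigma^\mu_U$ is the covariance of $\mu$ conditioned on $U$. It is a form of the classification likelihood [2]. It is affine invariant, and since groups may be empty, $k$ is only an upper bound on their number. The central task posed in [1] is to minimize (1.1). This is attempted there by the methods of Lloyd and Hartigan, which can stop in local minima. Most examples in [1] are not Gaussian: they are uniform distributions on shapes built from convex pieces.

We ask whether the global minimum can be approached efficiently on such data in high dimension. The same question concerns the likelihood maximized by EM.

For arbitrary data, likelihood maximization is NP-hard already for spherical Gaussians [3]. Blömer, Brauer and Bujna [4] approximate the hard-clustering objective for spherical Gaussians and balanced clusters. For arbitrary covariances there are polynomial algorithms when the data is a Gaussian mixture [5] or is close to one in total variation [6]. A Gaussian component can also be list-decoded among outliers [7].

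Beyond Gaussians, the known clustering algorithms recover *separated* components. Log-concave components with distant means are treated in [8]. Under affine invariant separation, [9] gives a quasi-polynomial algorithm for a class that includes affine images of cubes and $\ell_p$ balls. Robust estimation of the mean and covariance of one log-concave measure is treated in [10].

Recovering the components does not minimize (1.1). Components may overlap, and the best partition may cut through one of them. We know of no earlier polynomial-time approximation scheme for either objective, even for $k=2$ and a single arbitrary log-concave measure.

### 1.2. Main idea

Take at most $k$ Gaussian densities $g_i$ and weights $p_i>0$ with $\sum p_i\le1$. By a *code* we mean the subdensity given by one of the two rules

$$F=\max_i p_ig_i\quad\text{(CEC)},\qquad F=\sum_ip_ig_i\quad\text{(EM)}.\tag{1.2}$$

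Its cost is the cross-entropy $H^\times(\mu\|F)=-\int\ln F\,d\mu$. Normalizing the weights can only lower the cost.

**Theorem 1.1.** *Fix $k\in\mathbb N$, $\delta,\varepsilon\in(0,1)$ and one of the rules (1.2). There exist a constant $c$ and a randomized real-number algorithm with the following property. Let $\mu=\sum_{a=1}^mw_a\mu_a$, where $m\le k$, $w_a\ge\delta$, and each $\mu_a$ has a log-concave density on $\mathbb R^N$. Using at most $(N+1)^c$ operations and independent samples from $\mu$, the algorithm returns a code $\hat F$ such that, with probability at least $0.99$,*

$$H^\times(\mu\|\hat F)\le\inf_FH^\times(\mu\|F)+\varepsilon .$$

Under the CEC rule, assign each point to its largest term $p_ig_i$. The resulting partition costs no more than the code. Conversely, each partition gives a code that costs no more than the partition [1, Section 3.2]. Hence we get:

**Corollary 1.1.** *Under the same assumptions, one can find in polynomial time, with probability at least $0.99$, a partition that minimizes (1.1) up to $\varepsilon$ among all measurable partitions into at most $k$ sets.*

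The error $\varepsilon$ is per point, not per coordinate. For comparison, on the uniform measure on a cube every code costs at least $\frac N2\ln\frac{\pi e}{6}-C(k)$ more than the entropy, by Lemma 2.1.

The result is theoretical. We do not estimate $c$, which comes partly from compactness arguments. For statistical query algorithms an exponent independent of the parameters is impossible even for Gaussian mixtures [11]. We also do not claim that the optimal code has $m$ terms.

The problem cannot be reduced to a search through low-dimensional projections.

**Example 1.1.** Let $\mu$ have density proportional to $e^{-\sqrt{N+1}|x|}$. Its best Gaussian is the standard one, $\phi$. The measure is a mixture of Gaussians $\mathcal N(0,sI)$ with $s$ a gamma variable concentrating at $1$. So its marginals of fixed dimension approach the standard Gaussian in relative entropy, and codes that modify $\phi$ only in boundedly many directions gain $o(1)$.

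However, $\chi=(|x|^2-N)/\sqrt{2N}$ tends in law to $\mathcal N(0,2)$. For $g=\mathcal N(0,(1+t\sqrt{2/N})I)$ we have $\ln(g/\phi)=t\chi-t^2/2+o(1)$. Put $p=e^{-t^2/3}$. In the limit, the code $\max((1-p)\phi,pg)$ gains at least $\frac{t^2}6\mathbb P(\chi\ge t)+\ln(1-p)$. This is positive for large $t$.

We therefore write each log-density as a function of a few linear forms and of one *spread* quadratic form, that is, one with small operator norm. The cost is nearly determined by finitely many norms and joint cumulants of these forms. We find other forms with almost the same norms and cumulants. Cumulants of order other than two are fixed by one random guess and a convex constraint. Those of order two are matched by a rounding procedure that keeps the quadratic forms spread.

The proof uses the Kannan–Lovász–Simonovits inequality, proved by Bizeul, Klartag and Lehec [12] with a criterion of Song and Zhang. We also borrow the following ideas:

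- bounds on moment tensors from the Poincaré inequality [13, 14];
- the dual Sudakov argument [15] and random tensor contractions [16];
- rounding of spread solutions of convex relaxations [17, 18];
- splitting quadratic forms into low-rank and spread parts [19];
- filtering and splitting of contaminated samples [20, 21].

### 1.3. Contents of the paper

In Section 2 we show that only Gaussians at bounded distance from the components matter. Section 3 contains the algorithm that matches cumulants. It needs cumulant bounds that a mixture may violate, so in Section 4 we replace the mixture by several measures that satisfy them. In Section 5 we combine these results and prove Theorem 1.1.

## 2. Cross-entropy of log-concave measures

### 2.1. Notation and known results

By $|\cdot|$ we denote the Euclidean norm of vectors, matrices and tensors, and by $\|\cdot\|$ the operator norm. The norm of $L^q(\nu)$ is $\|\cdot\|_{q,\nu}$. *Constants never depend on the dimension or on the measures.* The letter $C$ may change from line to line.

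For a probability measure $\nu$ with nonsingular covariance $\Sigma_\nu$, let $g_\nu$ be the Gaussian with the same mean and covariance. Put $\tilde x=(1,x)$ and $S_\nu=\mathbb E_\nu\tilde x\tilde x^T$. We call $\nu$ *isotropic* if $S_\nu=I$. If $\lambda_j$ are the eigenvalues of $S_{\nu'}^{-1}S_\nu$, we define

$$\rho(\nu,\nu')=\Big(\sum_j\ln^2\lambda_j\Big)^{1/2},\qquad D(\nu\|\nu')=\tfrac12\sum_j(\lambda_j-1-\ln\lambda_j).$$

Both are affine invariant, and $\rho$ satisfies the triangle inequality [22, Chapter 6]. If $\nu'$ is isotropic, a bound on $\rho(\nu,\nu')$ is equivalent to a joint bound on $|S_\nu-I|$ and $\|\Sigma_\nu^{-1}\|$. For every Gaussian $g$, the formula of [1, Theorem 2.1] reads

$$H^\times(\nu\|g)=H^\times(\nu\|g_\nu)+D(\nu\|g).\tag{2.1}$$

The inequality $e^t-1-t\ge t^2/(3\max(1,|t|))$ and the exponential series give

$$\rho\le1+6D,\qquad D\le e^\rho.\tag{2.2}$$

Log-concave measures are always assumed to have densities. We use three facts about such a measure $\mu$. Here $f$ is locally Lipschitz and $q\ge2$.

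**(L1)** $\|f-\mathbb E_\mu f\|_{q,\mu}\le Cq\|\Sigma_\mu\|^{1/2}\|\nabla f\|_{q,\mu}$. For $q=2$ this is [12, Theorem 1.1]. The passage to larger $q$ is standard, see [23].

**(L2)** $\|f\|_{q,\mu}\le C(q,\ell)\|f\|_{2,\mu}$ for polynomials of degree at most $\ell$ [24].

**(L3)** $\mu\{|h|\le t\|h\|_{2,\mu}\}\le Ct$ for nonzero affine $h$ and $t>0$ [24].

Our algorithms use real arithmetic, elementary functions, spectral decompositions, and uniform and Gaussian random numbers. Convex Lipschitz functions are minimized approximately by the projected subgradient method.

A *trial* is a polynomial-time randomized procedure that succeeds with at least inverse polynomial probability. It need not recognize its own success. To *guess* an element of a set of polynomial size means to draw it uniformly. A bounded number of successive trials and guesses is again a trial.

### 2.2. Coding by one Gaussian

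**Lemma 2.1.** *Let $\mu$ be log-concave, let $g$ be Gaussian and put $\rho=\rho(g,\mu)$. Then*

$$\mu\{\ln(g/g_\mu)\ge t-\rho/6\}\le C/t^4\quad\text{for }t>0.$$

*Moreover, $\rho\le B$ implies $\|\ln(g/g_\mu)\|_{2,\mu}\le C(B)$.*

*Proof.* We may assume that $\mu$ is isotropic. Suppose the event has measure $q>0$, and let $\nu$ be $\mu$ conditioned on it. By (2.1) and (2.2),

$$t-\rho/6\le D(\nu\|\mu)-D(\nu\|g),\qquad \rho\le2+6D(\nu\|\mu)+6D(\nu\|g).$$

Hence $t\le2D(\nu\|\mu)+1/3$.

For symmetric $M$ with $|M|=1$, put $f=\tilde x^TM\tilde x-\operatorname{tr}M$. By (L1) and (L2), $\|f\|_{16,\mu}\le C$. Hölder's inequality then gives $|S_\nu-I|\le Cq^{-1/16}$. By (L3), the eigenvalues of $S_\nu$ are at least $q^2/C$. Therefore

$$D(\nu\|\mu)\le C|S_\nu-I|^2\ln(e/q)\le Cq^{-1/4},$$

which proves the first claim. For the second, $\ln(g/g_\mu)$ has mean $-D(\mu\|g)$ and, by (L1), variance at most $C|S_g^{-1}-I|^2$. ∎

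### 2.3. Many coding Gaussians

Let $\mu$ be as in Theorem 1.1. Draw a label $a$ with probability $w_a$, and then a point $x$ from $\mu_a$. For a code $F$ put

$$Z_F=\ln\frac{F(x)}{g_{\mu_a}(x)},\qquad J(F)=\mathbb EZ_F,\qquad J^*=\sup_FJ(F).$$

The sum $J(F)+H^\times(\mu\|F)$ does not depend on $F$, so our aim is to maximize $J$. Since $m\le k$, we may use the Gaussians $g_{\mu_a}$ with equal weights. This gives $J^*\ge-\ln k$.

Put $\Delta_{ai}=\ln(1/p_i)+\rho(g_i,\mu_a)/6$. Lemma 2.1 says that

$$\mu_a\{\ln(p_ig_i/g_{\mu_a})\ge t-\Delta_{ai}\}\le C/t^4.\tag{2.3}$$

**Lemma 2.2.** *There are $\Delta_0$ and $C$, depending on $k,\delta$, such that every code satisfies one of the following:*

*a) for each $a$ there is $i(a)$ with $\Delta_{a,i(a)}\le\Delta_0$, and $\mathbb EZ_F^2\le C$;*

*b) the variable $Z'=\max(Z_F,-\Delta_0)$ satisfies $\mathbb EZ'\le J^*-2$ and $\mathbb EZ'^2\le C$.*

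*Moreover, there is $\Delta=\Delta(k,\delta,\varepsilon)\ge\Delta_0$ such that in case a), for each $a$, deleting any terms with $\Delta_{ai}>\Delta$ lowers $\mathbb E_{\mu_a}\ln F$ by at most $\varepsilon$.*

*Proof.* Since $F\le\max g_i$, Lemma 2.1 gives $\mathbb E(Z_F)_+^2\le Ck$. If all the indices $i(a)$ exist, then $F\ge p_{i(a)}g_{i(a)}$ and the second part of that lemma bounds the negative part. This is a).

Otherwise, for some $a$ all $\Delta_{ai}$ exceed $\Delta_0$. For large $\Delta_0$, (2.3) shows that $Z_F\le\ln k-\Delta_0/2$ with $\mu_a$-probability at least $1/2$. Thus

$$\mathbb EZ'\le C\sqrt k-\tfrac\delta2(\Delta_0/2-\ln k)\le-\ln k-2$$

for large $\Delta_0$. This is b).

Deleting terms lowers $\ln F$ by at most

$$\ln\Big(1+\sum_{i\text{ deleted}}\frac{p_ig_i}{p_{i(a)}g_{i(a)}}\Big).$$

By (2.3) and Lemma 2.1, this tends to zero in $\mu_a$-probability as $\Delta\to\infty$, uniformly over codes and measures. The decrease is also at most $\ln F-\ln(p_{i(a)}g_{i(a)})$, which is bounded in $L^2(\mu_a)$. So its mean tends to zero uniformly. ∎

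## 3. Matching of moments

### 3.1. Cumulants and their flattenings

A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty sets. For a symmetric tensor $T$ of order at least two, let $\|T\|_\flat$ be the largest operator norm of a flattening. For orders zero and one, put $\|T\|_\flat=|T|$.

We write $T[y]$ for the contraction of one index with $y$, and $T(y)$ for the contraction of all indices. Note that $\|T[y]\|_\flat\le|T[y]|\le\|T\|_\flat|y|$.

**Definition 3.1.** A finitely supported probability measure $\nu$ with nonsingular covariance is *$(A,\ell)$-regular* if, in its isotropic coordinates,

$$\operatorname{Var}_\nu f\le A\,\mathbb E_\nu|\nabla f|^2$$

for all polynomials $f$ of degree at most $\ell$.

By $\kappa_j$ we denote the $j$-th cumulant tensor of $\nu$, that is, the $j$-th derivative at zero of $\mathcal L(\theta)=\ln\mathbb E_\nu e^{\theta\cdot x}$.

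**Lemma 3.1.** *If $\nu$ is isotropic and $(A,\ell)$-regular, then $\|\kappa_j\|_\flat\le C(A,\ell)$ for $2\le j\le\ell$.*

*Proof.* Define symmetric tensors $P_i(x)$ by

$$e^{\theta\cdot x-\mathcal L(\theta)}=\sum_{i\ge0}\langle P_i(x),\theta^{\otimes i}\rangle/i!.$$

For $i\ge1$ and symmetric $M$ we have $\mathbb E_\nu P_i=0$ and $\partial_n\langle M,P_i\rangle=i\langle M[e_n],P_{i-1}\rangle$. By induction, $\mathbb E_\nu\langle M,P_i\rangle^2\le A^i(i!)^2|M|^2$ for $i\le\ell$. Hence the matrices $G_{ij}=\mathbb E_\nu P_iP_j^T$ have bounded operator norms for $i,j\le\ell$. Now

$$\mathcal L(\theta+\xi)-\mathcal L(\theta)-\mathcal L(\xi)=\ln\Big(1+\sum_{i,j\ge1}\frac{\langle\theta^{\otimes i},G_{ij}\xi^{\otimes j}\rangle}{i!\,j!}\Big).$$

Compare the terms of bidegree $(i,j)$. The corresponding flattening of $\kappa_{i+j}$ is a fixed linear combination of tensor products of matrices $G_{i'j'}$, composed on both sides with symmetrizing projections. Operator norms multiply under tensor products, which proves the claim. ∎

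Let $y=(V,R_1,\dots,R_k)$, where $V$ is an $N\times r$ matrix and the $R_i$ are symmetric $N\times N$ matrices. We regard $y$ as one Euclidean vector. Its *features* are the coordinates of

$$\Phi_y(x)=\big(V^Tx,\ (x^TR_ix-\operatorname{tr}R_i)_{i\le k}\big)\in\mathbb R^{r+k}.\tag{3.1}$$

**Lemma 3.2.** *Let $\nu$ be finitely supported, with $|S_\nu-I|\le A$ and $\|\kappa_j\|_\flat\le A$ for $2\le j\le2\ell$. For $|y|\le K$, each joint cumulant of order $j\le\ell$ of the features under $\nu$ equals*

$$T(y)+O(\max_i\|R_i\|).$$

*Here $T$ is a symmetric tensor of order $j$, computable from $\nu$ in polynomial time, with $\|T\|_\flat\le C$. The constants depend only on $A,\ell,K$.*

*Proof.* The means are linear in $y$ and are controlled by $|S_\nu-I|$. Let $j\ge2$.

By the formula for cumulants of products [25], the joint cumulant is a sum of boundedly many connected diagrams. The vertices of a diagram are tensors $\kappa_d$. Each quadratic feature is an edge, possibly a loop, which contracts two indices with its matrix $R_i$. Each linear feature contracts one index with a column of $V$.

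The diagram with one vertex is a multilinear form in $j$ copies of $y$. Its flattenings are restrictions of flattenings of $\kappa_d$, so its symmetrization has bounded norm $\|\cdot\|_\flat$. We put it into $T$.

Consider a diagram with at least two vertices. Contract all loops and all columns of $V$ into their vertices. Call a vertex *free* if it has order at least two and nothing was contracted into it. Every other vertex now carries a tensor of bounded Euclidean norm.

Each free vertex meets at least two of the remaining edges, and each edge meets two vertices. By Hall's theorem we can assign distinct incident edges to the free vertices. Apply the matrix of each assigned edge to the corresponding index of its vertex. The result has Euclidean norm at most $|R_i|\,\|\kappa_d\|_\flat$. Thus all vertices now have bounded Euclidean norm.

Absorb each unassigned edge into one of its ends. This multiplies the norm of that end by at most $\|R_i\|$. By the Cauchy–Schwarz inequality, a loopless contraction is bounded by the product of the Euclidean norms of its vertices. So the diagram is $O(\max\|R_i\|)$ whenever some edge was unassigned.

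If all edges were assigned, counting degrees shows that every vertex is free and has degree two. The diagram is then a cycle $\operatorname{tr}(\kappa_2R_{i_1}\cdots\kappa_2R_{i_j})$. For $j\ge3$ this is $O(\max\|R_i\|)$. For $j=2$ it is a bounded quadratic form in $y$, and we add it to $T$. ∎

### 3.2. Matching algorithm

We first treat tensors of order other than two.

**Lemma 3.3.** *Fix $s,\ell$ and $\tau>0$. Let $T_1,\dots,T_s$ be symmetric tensors on $\mathbb R^d$ with orders in $\{1,3,4,\dots,\ell\}$ and $\|T_j\|_\flat\le1$. Put $p(u)=\max_j\|T_j[u]\|_\flat$. One can draw a vector $\theta$ such that, for each $|y|\le1$,*

$$\mathbb P\big(p(\theta-y)\le\tau\big)\ge(d+1)^{-C(s,\ell,\tau)}.$$

*Proof.* Let $\xi$ be standard Gaussian. For $d_1\times d_2$ matrices $M_i$, by [26, Theorem 4.1.1],

$$\mathbb E\Big\|\sum\xi_iM_i\Big\|\le\sqrt{2\ln(d_1+d_2)}\,\max\Big(\Big\|\sum M_iM_i^T\Big\|,\Big\|\sum M_i^TM_i\Big\|\Big)^{1/2}.$$

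If $T_j$ has order at least three, each flattening of $T_j[\xi]$ is such a series. The two norms in the maximum are then squared norms of flattenings of $T_j$. Order one is trivial. Hence $\mathbb Ep(\xi)\le C\sqrt{\ln(d+1)}$.

Put $\theta=\sigma\xi$ with $\sigma=\tau/(2C\sqrt{\ln(d+1)})$. The symmetric set $\{p\le\tau\}$ contains $\theta$ with probability at least $1/2$. Averaging the Gaussian density ratio over opposite points shows that its translate by $y$ has probability at least $\frac12e^{-1/(2\sigma^2)}$. ∎

In the next theorem the map $L$ expresses the requirement that the quadratic forms stay spread.

**Theorem 3.1.** *For all $s,\ell$ and $\zeta>0$ there exist $\tau>0$ and a trial with the following property. Its input consists of symmetric tensors $T_1,\dots,T_s$ on $\mathbb R^d$ of orders between $1$ and $\ell$ with $\|T_j\|_\flat\le1$, and of a linear map $L$ into symmetric matrices of size at most $d$ with $|Lu|\le|u|$. For each unknown $y$ with $|y|\le1$ and $\|Ly\|\le\tau$, the trial finds $y'$ such that*

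$$|y'|\le8,\qquad\|Ly'\|\le\zeta,\qquad|T_j(y')-T_j(y)|\le\zeta\quad\text{for all }j.$$

*Proof.* In this proof $C$ depends only on $s,\ell$. Let $p$ be the seminorm of Lemma 3.3 for the tensors of order other than two.

We define a block-diagonal symmetric matrix $\Lambda u$, linear in $u$. Its blocks are $Lu$, the scalars $T_j[u]$ for tensors of order one, and the matrices $\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$ for all flattenings $M$ of $T_j[u]$ with $T_j$ of order at least three. Then

$$\|\Lambda u\|=\max(\|Lu\|,p(u)),\qquad|\Lambda u|\le C|u|.$$

Draw $\theta$ as in Lemma 3.3. Minimize $\max(p(\theta-z),\|Lz\|)$ over $|z|\le1$, up to error $\tau$. On success, $\|\Lambda(y-z)\|\le3\tau$.

Fix a small $\eta\in(0,1)$. We improve $z$ in rounds. At the start of round $i\ge1$, the unknown vector $u=y-z$ satisfies

$$|u|\le2,\qquad\|\Lambda u\|\le\tau_i:=3^i\tau .$$

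In particular $|z|\le3$. Let $P$ range over the matrices $Q$ and $(Qz)(Qz)^T$, where $Q$ runs through the given tensors of order two. Guess numbers $a_P$ with $|u^TPu-a_P|\le\eta$.

For $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le4$, put $\mathcal V(\Gamma)=\mathbb E(\Lambda\xi)^2$, where $\xi\sim\mathcal N(0,\Gamma)$. This is linear in $\Gamma$. The convex function

$$\psi(\Gamma)=\max\Big\{1,\ \max_P\frac{|\langle P,\Gamma\rangle-a_P|}{\eta},\ \frac{\|\mathcal V(\Gamma)\|}{\tau_i^2}\Big\}$$

takes its least value $1$ at $uu^T$. Compute $\Gamma$ that minimizes $|\Gamma|^2+17\psi(\Gamma)$ up to error $\eta^4/128$. Comparison with $uu^T$ gives $\psi(\Gamma)\le2$.

Next compare with $\Gamma+t(uu^T-\Gamma)$ for $t=\eta^2/64$. This step does not increase $\psi$, so

$$2t(u^T\Gamma u-|\Gamma|^2)+32t^2\ge-\eta^4/128,\qquad\text{that is,}\qquad u^T\Gamma u\ge|\Gamma|^2-\eta^2/2.$$

*Case $|\Gamma|>\eta$.* Then $u^T\Gamma u\ge\eta^2/2$. Eigenvalues below $\eta^2/16$ contribute at most $\eta^2/4$ to this, and the others have sum at most $4$. So there is a unit eigenvector $e$ with eigenvalue $\lambda\ge\eta^2/16$ and $e\cdot u\ge\eta/4$. Guess it, with its sign, from an eigenbasis.

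Since $\lambda(\Lambda e)^2\preceq\mathcal V(\Gamma)$, we have $\|\Lambda e\|\le\sqrt{32}\,\tau_i/\eta$. Replace $z$ by $z+\eta e/4$. Then $|u|^2$ drops by at least $\eta^2/16$, and $\|\Lambda u\|\le\tau_{i+1}$. This case therefore occurs at most $64/\eta^2$ times.

*Case $|\Gamma|\le\eta$.* Return $y'=z+\xi$ with $\xi\sim\mathcal N(0,\Gamma)$. For each $Q$, the constraint on $(Qz)(Qz)^T$ gives

$$\mathbb E(z^TQ\xi)^2\le9\eta,\qquad(z^TQu)^2\le12\eta .$$

Moreover $|\mathbb E\xi^TQ\xi-u^TQu|\le3\eta$, $\operatorname{Var}(\xi^TQ\xi)\le2\eta^2$ and $\mathbb E|\xi|^2\le4$. Wick's formula and the inequality $\operatorname{tr}(XY)^2\le\operatorname{tr}X^2Y^2$ for symmetric matrices give

$$\mathbb E\operatorname{tr}(\Lambda\xi)^4\le3\operatorname{tr}\big(\mathcal V(\Gamma)^2\big)\le3\|\mathcal V(\Gamma)\|\,\mathbb E|\Lambda\xi|^2\le C\tau_i^2.$$

Assume $\tau_i\le1$. By Markov's inequality, with probability at least $1/2$,

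$$|y'|\le8,\qquad|y'^TQy'-y^TQy|\le C\sqrt\eta\ \text{ for all }Q,\qquad\|\Lambda(y'-y)\|\le C\sqrt{\tau_i}.$$

For the remaining tensors, replacing $y$ by $y'$ one index at a time gives $|T_j(y')-T_j(y)|\le Cp(y'-y)$. It now suffices to choose first $\eta$ and then $\tau$ small enough. ∎

## 4. Decomposition of the mixture

### 4.1. Thin directions

The following lemma will let us locate a direction in which one component is very thin.

**Lemma 4.1.** *For all $K,\delta,s_0>0$ there exist $\ell$ and $\eta>0$ with the following property. Let $U,V$ be real random variables with $\|U\|_q,\|V\|_q\le Kq$ for all $q\ge2$. Suppose that $V$ lies in some interval of length $4\eta$ with probability at least $\delta/2$. If $s\in[0,2]$ and*

$$|\mathbb EUV^r-rs\,\mathbb EV^{r-1}|\le\eta\quad\text{for }0\le r<\ell,\tag{4.1}$$

*then $s\le s_0$. For $r=0$ the second term is read as zero.*

*Proof.* Otherwise take counterexamples with $\ell\to\infty$ and $\eta\to0$. Along a subsequence, $s$, the joint laws and all joint moments converge. In the limit $s\ge s_0$, the variable $V$ has an atom, and $\mathbb EUV^r=rs\,\mathbb EV^{r-1}$ for all $r$.

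The functions $\mathbb EUe^{itV}$ and $ist\,\mathbb Ee^{itV}$ are analytic in a strip around the real axis. They have the same Taylor series at zero, so they coincide. Thus $|\mathbb Ee^{itV}|\le\mathbb E|U|/(s|t|)$. The characteristic function of $V$ is square integrable, so $V$ has a density. This contradicts the atom. ∎

### 4.2. Decomposition algorithm

For a set $G$ of components, let $\mu^G$ be their mixture with renormalized weights. For a polynomial $f$ put

$$[f]_a=\sum_{r\ge1}|\mathbb E_{\mu_a}\nabla^rf|,$$

with derivatives taken in the isotropic coordinates of $\mu_a$.

**Theorem 4.1.** *For all $m$, $\ell\ge2$ and $\delta,\zeta>0$ there exist $\gamma,A>0$ and a trial with the following property. Let $\mu$ be a mixture of at most $m$ log-concave measures with weights at least $\delta$. Let $\mu'$ be within total variation distance $\gamma$ of $\mu$. From samples of $\mu'$, the trial finds finitely supported measures $\nu_1,\dots,\nu_s$. They correspond to a division of the components into nonempty classes $\mathcal C_1,\dots,\mathcal C_s$, and for each $j$:*

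*a) $\nu_j$ is $(A,\ell)$-regular;*

*b) $\rho(\nu_j,\mu_a)\le A$ for $a\in\mathcal C_j$;*

*c) $|\mathbb E_{\nu_j}f-\mathbb E_{\mu^{\mathcal C_j}}f|\le\zeta\max_{a\in\mathcal C_j}[f]_a$ for polynomials $f$ of degree at most $\ell$.*

*Proof.* We use induction on $m$. Let $\gamma'\le1$ be the tolerance for $m-1$ components, with $\gamma'=1$ if $m=1$. Put $\vartheta=\delta\gamma'/100$.

Say that a set $U$ *splits* if each $\mu_a(U)$ is at most $\vartheta$ or at least $1-\vartheta$, and both cases occur. If $\gamma\le\vartheta$, then $\mu'$ conditioned on $U$, or on its complement, is within $\gamma'$ of a mixture with fewer components. Both can be sampled by rejection. So once we have a splitting set given by polynomial inequalities, two recursive calls with fresh samples finish the proof.

We show how to find either such a set or one measure $\nu$ that serves all the components. The trial guesses which of the cases below occurs. Its parameters are chosen in this order: a large $A_1$, a small $\alpha\le1/2$, a degree $\ell'\ge\ell$ together with a small $\eta\le\alpha$, and finally a small $\gamma$.

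*Step 1: the sample.* By (L2), polynomials of degree at most $2\ell'$ satisfy $\mathbb E_\mu h^4\le C(\ell',\delta)(\mathbb E_\mu h^2)^2$. Let $\sigma$ be the empirical measure of $n$ samples from $\mu$. Apply Chebyshev's inequality to the empirical Gram matrix of an orthonormal basis of these polynomials. For polynomially large $n$, with probability at least $3/4$,

$$|\mathbb E_\sigma fh-\mathbb E_\mu fh|\le\gamma\|f\|_{2,\mu}\|h\|_{2,\mu}\quad\text{whenever }\deg f,\deg h\le2\ell'.$$

Couple this sample with our sample from $\mu'$, and call a point *clean* if the two agree on it. With probability at least $3/4$, all but $4\gamma n$ points are clean. Assume both events.

We keep weights in $[0,1]$ on our points, initially equal to $1$. Let $\nu$ be the normalized weighted measure. We maintain the invariant that the clean points have lost no more total weight than the others. Then $\nu$ and $\sigma$ have a common part of mass at least $1-8\gamma$. For $\deg h\le\ell'$ and small $\gamma$, the Cauchy–Schwarz inequality gives

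$$\mathbb E_\nu h^2\ge\mathbb E_\sigma h^2-\sqrt{8\gamma\,\mathbb E_\sigma h^4}\ge\tfrac12\mathbb E_\mu h^2.\tag{4.2}$$

If $\mathbb E_\nu h=0$, it also gives $|\mathbb E_\sigma h|\le\sqrt{8\gamma}(\|h\|_{2,\sigma}+\|h\|_{2,\nu})$. Hence, for $\deg h\le\ell'$,

$$|\mathbb E_\mu h-\mathbb E_\nu h|\le10\sqrt{\gamma\operatorname{Var}_\nu h}.\tag{4.3}$$

By (4.2), $\Sigma_\nu$ is nonsingular. We always work in the isotropic coordinates of the current $\nu$. In them $S_{\mu_a}\preceq(2/\delta)I$.

*Step 2: filtering.* Whether $\nu$ is $(A_1,\ell')$-regular is an eigenvalue problem. If it is not, we obtain a polynomial $f$ of degree at most $\ell'$ with

$$\mathbb E_\nu f=0,\qquad\mathbb E_\nu f^2=1,\qquad\mathbb E_\nu|\nabla f|^2<1/A_1.$$

By (L1) and (4.2), $\operatorname{Var}_{\mu_a}f\le C/(\delta^2A_1)$ and $|\mathbb E_{\mu_a}f|\le\sqrt{2/\delta}$.

Suppose $\operatorname{Var}_\mu f>1/10$. For large $A_1$, two consecutive means $\mathbb E_{\mu_a}f$ differ by at least $0.4/m$. Guess a point $t$ of a fixed grid that lies between them, at distance at least $0.1/m$ from both. By Chebyshev's inequality, $\{f>t\}$ splits if $A_1$ is large enough.

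Suppose $\operatorname{Var}_\mu f\le1/10$. By (4.3), $\mathbb E_\sigma f^2\le1/4$. Multiply each weight by $1-f^2/\max f^2$, where the maximum is over the support of $\nu$. The weighted sum of $f^2$ is at least $n/2$, and the clean points contribute at most $n/4$ to it. So the invariant is preserved, and one more weight becomes zero.

Within $n$ repetitions we reach either a splitting set or a regular $\nu$. We guess the number of repetitions. From now on $\nu$ is $(A_1,\ell')$-regular.

By (4.3), $\mathbb E_\nu h^2\le2(\mathbb E_\mu h)^2+3\operatorname{Var}_\nu h$. Apply this and regularity alternately to the derivatives of a polynomial $f$ of degree at most $\ell'$. We get

$$\operatorname{Var}_\nu f\le\sum_{r\ge1}(3A_1)^r|\mathbb E_\mu\nabla^rf|^2.$$

Thus (4.3) yields

$$|\mathbb E_\nu f-\mathbb E_\mu f|\le C(A_1,\ell')\sqrt\gamma\,\sum_{r\ge1}|\mathbb E_\mu\nabla^rf|.\tag{4.4}$$

*Step 3: no thin direction.* Suppose $\Sigma_{\mu_a}\succeq\eta^2I$ for all $a$. We return $\nu$, and a) holds.

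For $f=\tilde x^TM\tilde x-\operatorname{tr}M$ with $M$ symmetric and $|M|=1$, regularity gives $\mathbb E_\nu f^2\le4A_1$. By (4.2), $|S_{\mu_a}-I|\le\sqrt{8A_1/\delta}$. Together with the lower bound on $\Sigma_{\mu_a}$, this gives b). The sum in (4.4) is at most $\eta^{-\ell}\max_a[f]_a$ when $\deg f\le\ell$. So c) holds for small $\gamma$.

*Step 4: a thin direction.* Suppose $\operatorname{Var}_{\mu_a}(v\cdot x)<\eta^2$ for some $a$ and some unit vector $v$. By Lemma 3.1, we may apply Lemma 3.3 to the rescaled tensors $\kappa_3,\dots,\kappa_{\ell'}$. Approximately minimize $p(\theta-z)$ over $|z|\le1$. On success, $u=v-z$ makes all the norms $\|\kappa_j[u]\|_\flat$, $3\le j\le\ell'$, smaller than any prescribed constant.

Put $U=u\cdot x$, $V=v\cdot x$ and $s=u\cdot v$. Since $|z|\le1$, we have $|u|^2/2\le s\le2$. The moment–cumulant formula gives

$$\mathbb E_\nu UV^r=rs\,\mathbb E_\nu V^{r-1}+\sum_{j=2}^r\binom rj\kappa_{j+1}[u](v)\,\mathbb E_\nu V^{r-j}.$$

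By (L1), $\|U\|_{q,\mu},\|V\|_{q,\mu}\le Cq/\sqrt\delta$. Hence, by (4.4), condition (4.1) holds under $\mu$ for $r<\ell'$ once the prescribed constant and $\gamma$ are small. Also, $V$ lies within $2\eta$ of $\mathbb E_{\mu_a}V$ with $\mu$-probability at least $\delta/2$. We take $\ell',\eta$ from Lemma 4.1 with $s_0=\alpha^2/2$, and conclude that $|u|\le\alpha$.

Guess $t$ within $\alpha$ of $\mathbb E_{\mu_a}z\cdot x$, and put $h=z\cdot x-t$. Then $\|h\|_{2,\mu_a}\le4\alpha/\sqrt\delta$. On the other hand $\mathbb E_\nu h^2\ge|z|^2\ge1/4$. So (4.4) gives $\|h\|_{2,\mu_b}\ge1/3$ for some $b$.

Let $\beta=\vartheta/C$, with $C\ge1$ from (L3), and choose $\alpha$ so that $4\alpha/\sqrt\delta\le\beta^{2m}/3$. One of the intervals $(\beta^{2j}/3,\beta^{2j-2}/3)$, $1\le j\le m$, contains none of the norms $\|h\|_{2,\mu_b}$. Guess $j$. By Chebyshev's inequality and (L3), the set $\{|h|\le\beta^{2j-1}/3\}$ splits. ∎

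## 5. Clustering with respect to the Gaussian family

### 5.1. One group of components

Both rules (1.2) have the form $\ln F=\Psi((\ln p_ig_i)_i)$. The function $\Psi$ is $1$-Lipschitz in the maximum norm, and adding a number to all its arguments adds that number to its value.

**Proposition 5.1.** *For all $k,\delta,\varepsilon,B$ there exist $B^+$ and a trial with the following property. Let $\mu$ be as in Theorem 1.1, let $G$ be a nonempty set of components, and let $\phi$ be a Gaussian. Assume that*

$$\rho(\mu_a,\phi)\le B\ \text{ for }a\in G,\qquad\rho(\mu_a,\mu_b)>B^+\ \text{ for }a\in G,\ b\notin G.$$

*Let $F$ be an unknown code with $\rho(g_i,\phi)\le B$ and $p_i\ge e^{-B}$. Given $\phi$ and samples from $\mu$, the trial finds Gaussians $g_i'$ such that the code $F'$ with terms $p_ig_i'$ satisfies*

$$\mathbb E_{\mu^G}\ln F'\ge\mathbb E_{\mu^G}\ln F-2\varepsilon .$$

*Proof.* Choose coordinates in which $\phi$ is standard, and guess the number of terms of $F$. Every Gaussian has the form $g_{b,M}$, where $I+M\succ0$ and

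$$\ln\frac{g_{b,M}}{\phi}=c(b,M)+b\cdot x-\tfrac12(x^TMx-\operatorname{tr}M),$$

$$c(b,M)=\tfrac12\big[\ln\det(I+M)-\operatorname{tr}M-b^T(I+M)^{-1}b\big].$$

For some $K=K(B)\ge1$, the parameters $(b_i,M_i)$ of the $g_i$ lie in the convex set

$$\mathcal P_N(K)=\{(b,M):\ |b|,|M|\le K,\ I+M\succeq I/K\}.$$

For $a\in G$, the norm $|S_{\mu_a}-I|$ is bounded. Apply (L1) to $v\cdot x$, to $x^TRx$ and to $|Rx|$. With $C=C(B)$ we obtain

$$\|v\cdot x\|_{q,\mu_a}\le Cq|v|,\qquad\|x^TRx-\operatorname{tr}R\|_{q,\mu_a}\le Cq|R|+Cq^2\|R\|.\tag{5.1}$$

The gradient of $c$ has bounded Euclidean norm on $\mathcal P_N(2K)$. Thus $\mathbb E_{\mu^G}\ln F$ is Lipschitz in the parameters on this set. Choose $\varepsilon_1\le1/(2K)$ so that moving each $(b_i,M_i)$ by at most $2\varepsilon_1$ within it changes this mean by at most $\varepsilon$.

*Step 1: the cost is determined by moments.* Fix $r$ and pairs $(\beta_i,W_i)\in\mathcal P_r(K)$. With $y=(V,(R_i))$ we associate the parameters

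$$b_i=V\beta_i,\qquad M_i=VW_iV^T+R_i,\tag{5.2}$$

and the code $F_y$ with weights $p_i$. Put $K_1=(r+kK^2)^{1/2}$.

We claim that there are $\ell$ and $\zeta>0$, depending on $B,k,r,\varepsilon$, with the following property. Let $|y|,|y'|\le8K_1$ and $V^TV=I$. Suppose that the numbers

$$\|R_i\|,\qquad\|R_i'\|,\qquad|V'^TV'-I|,\qquad\big||R_i|^2-|R_i'|^2\big|\tag{5.3}$$

are at most $\zeta$. Suppose also that the moments of $\Phi_y$ and $\Phi_{y'}$ of order at most $\ell$ under $\mu^G$ differ by at most $\zeta$. Then

$$|\mathbb E_{\mu^G}\ln F_y-\mathbb E_{\mu^G}\ln F_{y'}|\le\varepsilon .$$

Both codes are well defined for small $\zeta$. If the claim fails, take counterexamples with $\ell\to\infty$ and $\zeta\to0$, in varying dimensions. Pass to a subsequence along which $p_i,\beta_i,W_i,|R_i|$ and the laws of both feature vectors converge.

By (5.1) all moments converge too, and the two limit laws have equal moments. Since the operator norms in (5.3) tend to zero, the $L^q$ norms of the limits are $O(q)$. Such laws are determined by their moments, so the two limits coincide.

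We have

$$\det(I+M_i)=\det(I+R_i)\det\big(I+W_iV^T(I+R_i)^{-1}V\big),$$

and $\ln\det(I+R_i)-\operatorname{tr}R_i=-\frac12|R_i|^2+o(1)$. Writing $\Phi_y=(\xi,(\chi_i))$, we get

$$\ln\frac{g_{b_i,M_i}}{\phi}=c(\beta_i,W_i)-\tfrac14|R_i|^2+\beta_i\cdot\xi-\tfrac12(\xi^TW_i\xi-\operatorname{tr}W_i)-\tfrac12\chi_i+o(1),$$

where the error does not depend on $x$. The same formula holds for $y'$. Hence $\ln(F_y/\phi)$ and $\ln(F_{y'}/\phi)$ have the same limit law. They are uniformly integrable by (5.1), so their means have the same limit. This contradiction proves the claim.

*Step 2: matching the moments.* We show that there are $\tau(r)>0$ and $A(r)$ such that, if $B^+\ge2A(r)$, a trial finds a vector $y'$ as in Step 1. The unknown $y$ is only required to satisfy

$$V^TV=I,\qquad|R_i|\le K,\qquad\|R_i\|\le\tau(r).\tag{5.4}$$

Let $f$ be a product of at most $\ell$ features of a vector of norm at most $8K_1$. The features and the Euclidean norms of their derivatives have bounded moments. By the Leibniz rule and Hölder's inequality, $[f]_a\le C(B,\ell,K_1)$ for $a\in G$.

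Run Theorem 4.1 on $\mu$ with degree $2\ell$. Choose its accuracy so that, for classes inside $G$, the error in c) is at most $\zeta/4$ for all these $f$. Let $A(r)$ be the constant of that theorem. By b) and $B^+\ge2A(r)$, each class lies inside $G$ or is disjoint from it. Guess which classes lie inside.

Their measures $\nu_j$ satisfy $\rho(\nu_j,\phi)\le A(r)+B$. By Lemma 3.1 and a bounded change of coordinates, they satisfy the assumptions of Lemma 3.2.

Apply Theorem 3.1 to $y/K_1$, with $Ly=\operatorname{diag}(R_1,R_2,\dots)$. As tensors take, after rescaling, those of Lemma 3.2 for all these $\nu_j$, the entries of $V^TV$, and the forms $|R_i|^2$.

Moments are fixed polynomials in the cumulants, and these are bounded. So for a sufficiently fine accuracy in Theorem 3.1, and a correspondingly small $\tau(r)$, the numbers (5.3) are at most $\zeta$ and the moments under each $\nu_j$ agree up to $\zeta/2$. By c), the moments under each class mixture agree up to $\zeta$. The same holds for $\mu^G$, which is a convex combination of these mixtures.

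*Step 3: reduction to (5.2).* The function $\tau(r)$ does not depend on $B^+$. Define

$$t_0=1,\qquad r_j=k+kK^2/t_j^2,\qquad t_{j+1}=\min\big(t_j/2,\ \min_{r\le r_j}\tau(r)\big).$$

Put $j_0=\lceil kK^2/\varepsilon_1^2\rceil$ and $B^+=2\max_{r\le r_{j_0}}A(r)$.

The squares of the eigenvalues of all the $M_i$ have sum at most $kK^2$. So for some $j\le j_0$, the eigenvalues with modulus in $(t_{j+1},t_j]$ contribute at most $\varepsilon_1^2$ to this sum. Replace them by zero.

Let the columns of $V$ be an orthonormal basis of the span of the $b_i$ and of the eigenvectors whose eigenvalues exceed $t_j$ in modulus. There are $r\le r_j$ columns. Let $R_i$ be the part of $M_i$ with eigenvalues of modulus at most $t_{j+1}$. Then (5.2) and (5.4) hold for some $(\beta_i,W_i)\in\mathcal P_r(K)$.

Round these pairs to a fixed finite $\varepsilon_1$-net of $\mathcal P_r(K)$. The two modifications together lose at most $\varepsilon$. The trial guesses $r$ and the rounded pairs, runs Step 2, and returns the Gaussians of $F_{y'}$. By Step 1 this loses at most another $\varepsilon$. ∎

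### 5.2. The whole mixture

*Proof of Theorem 1.1.* It suffices to obtain error $9\varepsilon$ for $\varepsilon\le1/5$. We first construct a trial that finds a good code, and then show how to select one.

Fix a code $F$ with $J(F)\ge J^*-\varepsilon$. It satisfies case a) of Lemma 2.2. Let $\Delta$ be the constant of that lemma. Let $A_0$ be the constant of Theorem 4.1 for $k$ components, degree $2$ and accuracy $1$. With $B^+$ from Proposition 5.1, define

$$s_0=12\Delta,\qquad B_j=ks_j+A_0+6\Delta,\qquad s_{j+1}=\max(s_j,B^+(B_j)).$$

In the $j$-th graph on the components, join $a$ and $b$ if $\rho(\mu_a,\mu_b)\le s_j$. For some $j<k$, the graphs $j$ and $j+1$ have the same connected parts. We call these parts *groups*. Each group has diameter at most $ks_j$, and different groups are more than $s_{j+1}$ apart.

For a group $G$, let $F_G$ consist of the terms of $F$ with $\Delta_{ai}\le\Delta$ for some $a\in G$. No term belongs to two groups, because $s_{j+1}\ge12\Delta$. By Lemma 2.2,

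$$\mathbb E_{\mu^G}\ln F_G\ge\mathbb E_{\mu^G}\ln F-\varepsilon .$$

The trial guesses $j$ and the number of groups, and runs Theorem 4.1 with the parameters above. For each group it guesses an output $\nu$ whose class meets that group, and puts $\phi=g_\nu$. The assumptions of Proposition 5.1 hold for $F_G$ with $B=B_j$. That proposition provides Gaussians $g_i'$.

Since the retained weights are at least $e^{-\Delta}$, we can guess $p_i'\in[e^{-\varepsilon}p_i,p_i]$ from a fixed finite set. Let $F'$ consist of the terms $p_i'g_i'$ of all groups. It has at most $k$ terms, and it dominates the code of each group. We lose $\varepsilon$ in the choice of $F$, $\varepsilon$ in deleting terms, $2\varepsilon$ in Proposition 5.1 and $\varepsilon$ in the weights. Hence

$$J(F')\ge J^*-5\varepsilon .$$

Repeat the trial polynomially many times and discard outputs that are not codes. With probability at least $0.995$, the best code $F^\circ$ in the resulting list satisfies $J(F^\circ)\ge J^*-5\varepsilon$.

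Now draw fresh batches of $\lceil C/\varepsilon^2\rceil$ points. For a code $F$ in the list, let $\bar Z_F$ be the average of $Z_F$ over a batch. Call the batch *accurate* for $F$ if

$$\bar Z_F\le\max(J(F),J^*-2)+\varepsilon$$

and, in case $J(F)>J^*-2$, also $\bar Z_F\ge J(F)-\varepsilon$.

By Lemma 2.2 and Chebyshev's inequality, a batch is accurate for a given code with probability at least $0.9$. Take $C\ln(N+1)$ batches. By Hoeffding's inequality, with probability at least $0.995$, more than three quarters of them are accurate for each code in the list. For any two codes, more than half of the batches are then accurate for both.

The difference $\bar Z_{F_1}-\bar Z_{F_2}$ is the batch average of $\ln(F_1/F_2)$, so it can be computed without the labels. Reject $F_2$ if, for some $F_1$ in the list, this difference exceeds $2\varepsilon$ in more than half of the batches.

The code $F^\circ$ is not rejected. Since $J^*-2<J(F^\circ)-4\varepsilon$, every code with $J(F)<J(F^\circ)-4\varepsilon$ is rejected by comparison with $F^\circ$. We return any code $\hat F$ that survives. It satisfies $J(\hat F)\ge J^*-9\varepsilon$. ∎
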